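\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal{P}}

\title{On approximate implicit regularization: ordered measurements and applications to matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on the factorization $X=UU^\top$ is known not to minimize the nuclear norm exactly when its initial state tends to zero. We ask whether it does so approximately when the initial scale is well chosen, as it does for commuting measurements. The answer is no, in fixed dimension and by an unbounded factor. For every $R$, we construct $29$ rank one measurements of a $29\times29$ matrix of rank two and trace one for which the flow converges, at \emph{every} initial scale, to an interpolant of nuclear norm above $R$. We also show that, for any two low-rank positive semi-definite matrices $X^*\neq0$ and $Y$, some measurements of $X^*$ lead the flow arbitrarily close to $Y$ from a prescribed compact set of full-rank initial states. The proofs rest on a rank bottleneck that is created by the measurements and needs no small initial state.
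\end{abstract}

\section{Introduction}

An underdetermined model can fit its training data in many ways, and the training method picks one of them. The theory of implicit regularization tries to describe this choice as the solution of a second optimization problem, usually the minimization of a norm. To explain generalization, an exact description is more than one needs. It would be enough to know that the method returns a model of moderate norm whenever a model of small norm fits the data. This paper shows that even this weak property fails for symmetric matrix factorization.

\paragraph{The question and our approach}
Let $A_1,\ldots,A_q$ be symmetric $n\times n$ matrices and $y_1,\ldots,y_q$ real numbers. For $X=UU^\top$, set $\rho_i=\tr(A_iX)-y_i$. The gradient flow of $J(U)=\frac14\sum_i\rho_i^2$ is
\begin{equation}\label{eq:flow}
\dot U=-SU,\qquad \dot X=-(SX+XS),\qquad S:=\sum_{i=1}^q\rho_iA_i .
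\end{equation}
An \textbf{interpolant} is a positive semi-definite (psd) matrix $X$ with $\rho=0$. Its nuclear norm is $\tr X$. Gunasekar et al.~\cite{gunasekar} conjectured that the flow started at $\delta X_0$ selects an interpolant of least nuclear norm as $\delta\to0$. They proved this for commuting $A_i$ and $X_0=I$.

Belabbas~\cite{belabbas} studied the conjecture for psd measurements with linearly independent ranges, a hypothesis called the \emph{rank spread condition}. He showed that trajectories which start near zero pass through a rank one bottleneck, and identified a class of data, those with \emph{tame spectrum}, for which the flow is compatible with nuclear norm minimization. He proposed that the conjecture is ``mostly true'', in the sense that its prediction degrades slowly away from this class, while noting that bad cases can be manufactured. Li, Luo and Lyu~\cite{lll} then disproved the exact conjecture, with examples in which the nuclear norm is too large by an arbitrary factor.

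Those examples send $\delta$ to zero with the data fixed. They leave open the possibility that only this limit is at fault, and that the flow is approximately regularized at a suitable positive scale. There is evidence for this possibility. In one of the simulations of~\cite{belabbas}, the error is smallest at a positive $\delta$. For commuting measurements there is a regularizer at every scale~\cite{gunasekar,woodworth}, and a suitable scale gives the least nuclear norm up to a factor $O(\log n)$. For a single ReLU neuron, no nontrivial exact regularizer exists, and yet the Euclidean norm is minimized up to a factor two~\cite{vardi}.

We rule this possibility out. Theorem~\ref{th:main} gives, in dimension $29$, one data set on which all initial scales fail by a factor as large as we wish. The measurements have rank one and satisfy the rank spread condition. The flow is thus that of a two-layer network with quadratic activations, trained on linearly independent inputs labeled by two neurons. Theorem~\ref{th:any} shows that a nonzero low-rank ground truth puts essentially no constraint on the limit. Our method is to give the measurements very different weights, so that the flow fits them one after the other. Three measurements in the right order make one row of $U$ arbitrarily small, although the ground truth needs that row.

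\paragraph{Earlier work}
Under restricted isometry, small initial states lead to recovery of the ground truth~\cite{lmz}. Doubts about the general conjecture were raised in~\cite{arora}, and the role of the rank of the initial state is studied in~\cite{eftekhari}. Razin and Cohen~\cite{razin} showed that all norms can diverge for a product of square matrices, because the sign of the determinant is conserved. There is no such obstruction here: our trajectories converge and fit the data exactly. That an ordered product of exponentials can grow much less than the exponential of the sum is used in~\cite{oja} against Oja's algorithm, with matrices that an adversary changes over time. In our setting the cost is fixed. We borrow the separation of time scales from singular perturbation theory~\cite{fenichel}, and the mechanism of Section~\ref{sec:bottleneck} is a form of delayed loss of stability~\cite{neishtadt}. For the smallest scales we use the rank one bottleneck of~\cite{belabbas,lll}.

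\section{Approximate implicit regularization}

\subsection{The definition and two examples}

We write $\mu=(A_i,y_i)_{i\le q}$ for the data and $\varphi_\infty(\mu;X_0)$ for the limit of $X(t)$, when it exists.

\begin{definition}[Approximate regularization]\label{def:approx}
Let $M$ be a class of data, each having an interpolant. Let $X_0(\mu)$ be positive definite initial states whose condition numbers are bounded over $M$. A function $K$ \textbf{approximately regularizes} the flow over $M$ if there is a nondecreasing $F:\R\to\R$ such that
$$K\big(\varphi_\infty(\mu;X_0(\mu))\big)\le F\big(\inf\{K(X)\mid X\mbox{ interpolates }\mu\}\big)$$
for all $\mu\in M$ for which the flow converges.
\end{definition}

The function $F$ may grow arbitrarily fast and may depend on the dimension. The scale of $X_0(\mu)$ may depend on the data in any way. Some restriction on its shape is needed, since otherwise one could start next to a minimizer.

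If $X^*$ is an interpolant, then $\tr(S(X-X^*))=|\rho|^2$, and hence
\begin{equation}\label{eq:trace}
\frac{d}{dt}\tr X=-2|\rho|^2-2\tr(SX^*).
\end{equation}

\begin{example}[Commuting measurements]\label{ex:comm}
Let $X^*\ne0$ be an interpolant of least trace, and take $X_0=\delta I$ with $\delta=\tr X^*/n$. If the $A_i$ commute, then $X(t)=\delta e^{H(t)}$ with $H=-2\int_0^tS$. By~\eqref{eq:trace},
$$\tr X\le n\delta+\tr(HX^*)\le\tr X^*\big(1+\log(\tr X/\delta)\big).$$
Since $\log r\le r/2$, this gives $\tr X(t)\le(2+2\log n)\tr X^*$ for all $t$.
\end{example}

\begin{example}[Scalar ground truth]\label{ex:scalar}
Suppose that $cI$ is an interpolant, with $c\ge0$. Then $\tr X-c\log\det X$ has derivative $-2|\rho|^2$. Hence $\tr X(t)$ is bounded in terms of $c$ and $X_0$, whatever the measurements are.
\end{example}

\subsection{Main results}

For $0<\delta_0\le\delta_1$, let $\cP_n(\delta_0,\delta_1)$ be the set of symmetric $n\times n$ matrices with spectrum in $[\delta_0,\delta_1]$.

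\begin{theorem}[Failure at every scale]\label{th:main}
Let $n\ge29$ and $R,\kappa\ge1$. There exist a basis $a_1,\ldots,a_n$ of $\R^n$ and a psd matrix $X^*$ of rank two and trace one such that the data
$$A_i=a_ia_i^\top,\qquad y_i=a_i^\top X^*a_i>0,\qquad i=1,\ldots,n,$$
have the following property. For every $\delta>0$ and every $X_0\in\cP_n(\delta,\kappa\delta)$, the flow~\eqref{eq:flow} converges to an interpolant of nuclear norm larger than $R$.
\end{theorem}

The case $\kappa=1$ is $X_0=\delta I$. A large $\kappa$ covers Gaussian factors $U_0\in\R^{n\times k}$ with $k\ge n$, with probability as close to one as we wish and at all scales simultaneously.

\begin{corollary}\label{cor:noK}
Let $n\ge29$ and let $M$ be the class of psd data with positive labels that satisfy the rank spread condition. Let $K$ be bounded on bounded sets, with $K(X)\to\infty$ as $\tr X\to\infty$. Then $K$ does not approximately regularize the flow over $M$, for any choice of initial states in Definition~\ref{def:approx}.
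\end{corollary}

\begin{proof}
On the data of Theorem~\ref{th:main}, the infimum of $K$ is at most $\sup_{\tr X\le1}K(X)$. The value of $K$ at the limit tends to infinity with $R$.
\end{proof}

The corollary applies to all norms and Schatten quasi-norms. With $X_0$ fixed, it also applies to regularizers adapted to $X_0$, such as the relative entropy that describes the commuting case.

\begin{theorem}[Any target can be selected]\label{th:any}
Let $X^*\neq0$ and $Y$ be psd $n\times n$ matrices with $\dim(\ker X^*\cap\ker Y)\ge4$. Let $0<\delta_0\le\delta_1$ and $\varepsilon>0$. There are data interpolated by $X^*$ for which the flow converges, from every $X_0\in\cP_n(\delta_0,\delta_1)$, to an interpolant within distance $\varepsilon$ of $Y$. If $\tr X^*\le\tr Y$, then $X^*$ is an interpolant of least nuclear norm for these data.
\end{theorem}

The condition on the kernels holds whenever $\rank X^*+\rank Y\le n-4$. By Example~\ref{ex:scalar}, the condition $X^*\ne0$ cannot be removed. The measurements in Theorem~\ref{th:any} are symmetric but need not be psd.

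\subsection{A blueprint for the proofs}

\begin{enumerate}
\item We introduce \emph{schedules}, which fit the measurements in a prescribed order. Their outcomes are approximated by limits of the flow~\eqref{eq:flow} with weighted data. (\emph{Prop.~\ref{prop:weights}})
\item We exhibit a schedule of four measurements in dimension four whose outcome nearly \emph{maximizes} the nuclear norm. (\emph{Prop.~\ref{prop:core} and Cor.~\ref{cor:max}})
\item We use the row that this schedule suppresses as a slack variable, which the ground truth uses and the flow does not. (\emph{Th.~\ref{th:any}})
\item We replace general measurements by linearly independent rank one measurements. This handles any compact range of scales. (\emph{Lem.~\ref{lem:rankone}})
\item We treat very small and very large scales by two further blocks, and take a direct sum. (\emph{Lem.~\ref{lem:small}, Lem.~\ref{lem:large} and Th.~\ref{th:main}})
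\end{enumerate}

\section{Background and notation}

\paragraph{Notation and conventions}
We write $|\cdot|$ for the Euclidean and Frobenius norms, and $E_{ij}=e_ie_j^\top$. The letters $c$ and $C$ denote positive constants that may change from line to line. A principal $m\times m$ submatrix of an element of $\cP_n(\delta_0,\delta_1)$ belongs to $\cP_m(\delta_0,\delta_1)$.

We call $U$, or $X=UU^\top$, \textbf{regular} for a set of measurements if the corresponding matrices $A_iU$ are linearly independent. This holds if the $A_i$ are linearly independent and $X\succ0$. If the $A_i$ are moreover block diagonal, it suffices that the diagonal blocks of $X$ be positive definite.

\paragraph{Basic properties of the flow}
Multiplying $X_0$ and all the $y_i$ by $s>0$ multiplies the trajectory $X(t)$ by $s$, up to a change of time. If the coordinates are split into blocks and each $A_i$ is supported in a single block, then each diagonal block of $X$ follows the flow of its own measurements. We also need the following convergence statement, whose proof adapts an argument of~\cite{chizat}.

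\begin{lemma}\label{lem:conv}
Let $A_i=a_ia_i^\top$, where the $a_i$ form a basis of $\R^n$, and suppose that an interpolant $X^*$ exists. Then the flow converges to an interpolant from every $X_0\succ0$.
\end{lemma}

\begin{proof}
Take $U(0)$ square and invertible. Since $J$ is proper, $U(t)$ is bounded. A bounded gradient trajectory of an analytic function converges to a critical point~\cite{loja}. At this point $S_\infty U_\infty=0$, so $|\rho_\infty|^2=-\tr(S_\infty X^*)$.

Suppose that $\rho_\infty\ne0$. Then $S_\infty$ has negative eigenvalues; let $P$ be the projection on the sum of their eigenspaces. For a solution of $\dot u=-S(t)u$, set $Q=|Pu|^2-|u-Pu|^2$. When $t$ is large and $Q>0$,
$$\dot Q\ge2c|Pu|^2-2|S-S_\infty|\,|u|^2\ge cQ.$$
Hence some solution is unbounded. But every solution equals $U(t)U(0)^{-1}u(0)$, a contradiction.
\end{proof}

\section{Ordered measurements}\label{sec:schedules}

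\begin{definition}[Schedule]
A \textbf{schedule} is a data set divided into consecutive groups $\mu_1,\ldots,\mu_s$. At a point $U$ regular for $\mu_1\cup\cdots\cup\mu_{j-1}$, let $\Pi_j$ be the projection on the orthogonal complement of the matrices $A_iU$ of these groups. \textbf{Stage $j$} is the flow
\begin{equation}\label{eq:stage}
\dot U=-\Pi_j\sum_{i\in\mu_j}\rho_iA_iU .
\end{equation}
The schedule \textbf{succeeds} from $U_0$ if, for $j=1,\ldots,s$, stage $j$ started at $U_{j-1}$ exists for all $t\ge0$ and converges to a point $U_j$ which interpolates $\mu_1\cup\cdots\cup\mu_j$ and is regular for it. The \textbf{outcome} is $U_sU_s^\top$.
\end{definition}

Stage $j$ keeps the residuals of the earlier groups constant. Let $\rho^{(j)}$ be the residual vector of $\mu_j$. Near $U_j$, the matrices $\Pi_jA_iU$ with $i\in\mu_j$ are independent, and so
\begin{equation}\label{eq:local}
c|\rho^{(j)}|\le|\dot U|\le C|\rho^{(j)}|,\qquad\frac{d}{dt}|\rho^{(j)}|^2=-4|\dot U|^2 .
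\end{equation}
We will use three observations.
\begin{itemize}
\item[(S1)] The velocity in~\eqref{eq:stage} is $HU$, where $H=\sum_i\lambda_iA_i$ and the multipliers $\lambda_i$ depend only on $X$. Success and outcome therefore depend only on $X_0$. In a successful stage the multipliers decay exponentially by~\eqref{eq:local}, so the rank of $X$ is preserved in the limit.
\item[(S2)] Success and outcome do not change if we add to a measurement $(A_i,y_i)$ a linear combination of measurements from earlier groups, or multiply a group by a nonzero constant.
\item[(S3)] Suppose that $\mu_j$ is a single measurement. Up to a change of time, stage $j$ is the curve $U'=HU$ along which the earlier residuals vanish and the new one moves to zero at constant speed. The stage succeeds if this curve reaches its end through regular points.
\end{itemize}

The next result is a singular perturbation statement in the style of~\cite{fenichel}. We give the proof because we need it up to $t=\infty$.

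\begin{proposition}\label{prop:weights}
Suppose that a schedule succeeds from every point of a compact set $\mathcal C$ of psd matrices, with outcomes in an open set $\mathcal O$.
\begin{enumerate}
\item[(a)] The same holds for all nearby data and all psd initial states near $\mathcal C$.
\item[(b)] There are weights $w_1=1$ and $w_2,\ldots,w_s>0$, the latter as small as we wish, with the following property. If the measurements of $\mu_j$ are multiplied by $\sqrt{w_j}$, then the flow~\eqref{eq:flow} converges from every point of $\mathcal C$ to a regular interpolant in $\mathcal O$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The estimates~\eqref{eq:local} hold in a neighborhood of $U_j$, uniformly for nearby data. While a trajectory stays in this neighborhood, its residual decays exponentially and its length is at most $C$ times its initial residual. A trajectory that comes close enough to $U_j$ therefore converges to a nearby regular zero. By continuous dependence over finite times, the success and the limit of each stage are stable under perturbations of its starting point and of the data. Compactness of $\mathcal C$ gives the claim.

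(b) It suffices to merge the first two groups and then repeat. Fix $U_0$, and let $U_1,U_2$ be the limits of the first two stages. We claim that, for all small $w$ and all initial states near $U_0$, the flow of $\mu_1\cup\mu_2$ with weights $(1,w)$ converges to an interpolant of both groups as close to $U_2$ as we wish. The later stages have the same vector fields as before, so their stability and a finite cover of $\mathcal C$ then finish the proof.

Set $D\xi=\sum_{i\in\mu_1}\xi_iA_iU$ and $g=\sum_{i\in\mu_2}\rho_iA_iU$. The flow is $\dot U=-D\rho^{(1)}-wg$. Let $\mathcal N$ be a compact neighborhood of the closure of the trajectory of stage $2$, on which $D$ is injective. On $\mathcal N$, write $g=\Pi_2g+D\psi$ with $\psi$ smooth, and set $e=\rho^{(1)}+w\psi$. Then
\begin{equation}\label{eq:split}
\dot U=-w\Pi_2g-De,\qquad\dot e=-2D^\top De+w\,d\psi[\dot U].
\end{equation}
We have $|\dot U|\le C(|e|+w|\rho^{(2)}|)$. Hence, for small $w$ and while $U\in\mathcal N$,
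\begin{equation}\label{eq:e}
|e(t)|+c\int_{t'}^t|e|\le|e(t')|+Cw\int_{t'}^tw|\rho^{(2)}| .
\end{equation}

Fix $\tau$ so large that stage $2$ is close to $U_2$ at time $\tau$. By taking $t_0$ large, and then $w$ small and the initial state near $U_0$, we make $U(t_0)-U_1$ and $e(t_0)$ as small as we wish. In the slow time $w(t-t_0)\in[0,\tau]$, the first equation in~\eqref{eq:split} is that of stage $2$ with a forcing term. By~\eqref{eq:e}, the norm of this term has integral at most $C|e(t_0)|+Cw\tau$. Gronwall's inequality shows that $U$ stays in $\mathcal N$ and is close to $U_2$ at time $t_1=t_0+\tau/w$. Moreover, $e(t_1)$ and $\rho^{(2)}(t_1)$ are small.

Near $U_2$, regularity gives $\frac{d}{dt}|\rho^{(2)}|\le-cw|\rho^{(2)}|+C|e|$. We integrate and use~\eqref{eq:e}. For small $w$, this yields
$$\int_{t_1}^t\big(|e|+w|\rho^{(2)}|\big)\le C\big(|e(t_1)|+|\rho^{(2)}(t_1)|\big)$$
as long as $U$ stays near $U_2$, with $C$ independent of $w$. The left side controls the length of the trajectory. The trajectory therefore stays near $U_2$ and converges, and both $e$ and $\rho^{(2)}$ vanish at the limit. Then $\psi$ vanishes there as well, and so does $\rho^{(1)}$.
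\end{proof}

\section{A rank bottleneck created by the data}\label{sec:bottleneck}

\subsection{Four measurements in dimension four}

Fix $0<\delta_0\le\delta_1$ and $L>0$, and set $\gamma=1/(4\max\{L,\delta_1\})$. For $\eta>0$ and $T\ge1$, consider the following schedule, with one measurement per group:
\begin{equation}\label{eq:core}
\begin{aligned}
X_{11}+X_{22}+TX_{33}&=3\eta,\\
TX_{33}+\sqrt T\,X_{23}-\eta\gamma X_{44}&=0,\\
\sqrt T\,X_{23}&=0,\\
X_{22}/(3\eta)+X_{44}/L&=1.
\end{aligned}
\end{equation}
Set $\sigma=X_{22}/(3\eta)$. On the set of interpolants, $\sigma$ ranges over $[0,1]$, the entries $X_{11},X_{33},X_{44}$ are positive multiples of $1-\sigma$, and
\begin{equation}\label{eq:segment}
X_{44}=(1-\sigma)L,\qquad\tr X=3\eta+(1-\sigma)L\,(1-\eta\gamma+\eta\gamma/T).
\end{equation}
For $\eta\gamma<1$, the unique interpolant of least trace is thus $3\eta E_{22}$. It uses only the second row of $U$.

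The schedule suppresses this row. Stage $1$ shrinks row $3$ by a factor exponential in $T$. Stage $2$ restores row $3$ by adding to it a multiple of row $2$, so that the two rows become parallel up to an exponentially small error. Stage $3$ makes them orthogonal while row $3$ is kept away from zero. It ends before the error has time to grow, so row $2$ must become exponentially small.

\begin{proposition}[Bottleneck]\label{prop:core}
Let $\eta>0$ be small enough, depending only on $\delta_0,\delta_1,L$. For all large $T$, the schedule~\eqref{eq:core} succeeds from every $X_0\in\cP_4(\delta_0,\delta_1)$. The value of $\sigma$ at the outcome tends to $0$ as $T\to\infty$, uniformly in $X_0$.
\end{proposition}

\begin{proof}
In this proof, constants depend only on $\delta_0,\delta_1,L$. Let $u_1,\ldots,u_4$ be the rows of $U$. Set
$$r=u_1/\sqrt\eta,\qquad x=u_2/\sqrt\eta,\qquad z=\sqrt{T/\eta}\;u_3,$$
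$$a=|r|^2,\quad v=|x|^2=3\sigma,\quad p=|z|^2,\quad m=x\cdot z,\quad h=\gamma|u_4|^2 .$$
The first three residuals, divided by $\eta$, are $a+v+p-3$, $\;p+m-h$ and $m$. The initial value $h_0$ of $h$ lies in $[\gamma\delta_0,1/4]$.

\emph{Stage 1.} This stage multiplies $u_1,u_2$ by $e^{-\tau}$ and $u_3$ by $e^{-T\tau}$, where $\tau$ is the unique number for which the first equation of~\eqref{eq:core} holds. Thus $e^{-2\tau}\le3\eta/(2\delta_0)$, and at the end of the stage
\begin{equation}\label{eq:pT}
p\le p_T:=\frac{\delta_1T}{\eta}\Big(\frac{3\eta}{2\delta_0}\Big)^T .
\end{equation}
For small $\eta$, we have $p_T\to0$ as $T\to\infty$. The ratio $a/v$ is unchanged and $a+v=3-p$. For large $T$, the stage therefore ends with $a,v\ge c_0:=\delta_0/\delta_1$.

\emph{The multipliers in stages 2 and 3.} We parametrize these stages as in (S3), so that the residual divided by $\eta$ moves at unit speed. Write $H=\lambda_1A_1+\lambda_2A_2+\lambda_3A_3$, with $\lambda_3=0$ in stage $2$. Set $\alpha=\lambda_1$, $\beta=\lambda_1+\lambda_2$ and $\omega=(\lambda_2+\lambda_3)/2$. The equation $U'=HU$ gives
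\begin{equation}\label{eq:rows}
r'=\alpha r,\qquad x'=\alpha x+\omega z,\qquad z'=T(\beta z+\omega x),\qquad h'=-2\eta\gamma\lambda_2h .
\end{equation}
Since $T\ge1$, for every $\lambda$ we have
$$|HU|^2\ge\eta N(\lambda),\qquad N(\lambda):=|\alpha r|^2+|\alpha x+\omega z|^2+|\beta z+\omega x|^2 .$$
Along stage $j$, we also have $|U'|^2=\frac12\sum_i\lambda_i\rho_i'=\frac12\eta|\lambda_j|$, so $N(\lambda)\le|\lambda|/2$. Consequently, wherever the quadratic form $N$ is at least $c|\lambda|^2$, the point is regular and the multipliers satisfy $|\lambda|\le1/(2c)$.

The coefficients of $N$ are linear in $(a,v,p,m)$ and involve neither $\eta$ nor $T$. These four variables lie in the compact set defined by $a,v,p\ge0$, $m^2\le vp$ and $a+v+p=3$. We will show that they stay away from the points where $N$ degenerates. We assume provisionally that
\begin{equation}\label{eq:boot}
|h-h_0|\le\epsilon_0,
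\end{equation}
where $\epsilon_0\le\gamma\delta_0/2\le1/8$ is a small constant chosen below. Then $\gamma\delta_0/2\le h\le1/2$.

\emph{Stage 2.} Set $s=p+m$. For large $T$, we have $|s|\le\epsilon_0$ at the start. The quantity $s-h$ then increases to zero at unit speed. The stage has length less than $1$, and at parameter $t$,
\begin{equation}\label{eq:s}
t-2\epsilon_0\le s\le1/2 .
\end{equation}

We claim that $N$ is positive definite on $\{\lambda_3=0\}$ whenever $v+p>0$ and $|s|\le1/2$. Suppose that $N(\lambda)=0$ with $\lambda\ne0$. Since $(x,z)\ne0$,
$$0=\alpha\beta-\omega^2=\lambda_1^2+\lambda_1\lambda_2-\lambda_2^2/4 .$$
Thus $\lambda_1,\lambda_2\ne0$. It follows that $r=0$ and $v+p=3$, and so$$0=x\cdot(\alpha x+\omega z)+z\cdot(\beta z+\omega x)=3\lambda_1+s\lambda_2 .$$
These two equations give $s=3(1\pm\sqrt2)/2$, which contradicts $|s|\le1/2$.

By compactness, $|\lambda|$ is bounded in terms of a lower bound for $v+p$. In particular, \eqref{eq:rows} gives $|v'|\le C$ as long as $v\ge c_0/2$. Hence $v\ge c_0/2$ for $t\le\ell$, where $\ell>0$ is a constant. We require $\epsilon_0\le\ell/4$. For $t\ge\ell$, \eqref{eq:s} then gives $v+p\ge2s/3\ge\ell/3$. Thus $|\lambda|\le C$ throughout the stage. Since $a'=2\alpha a$, the stage ends with $a\ge c$.

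\emph{Stage 3.} Now $p=h-m$, and $m$ moves to zero. The stage has length at most $3/2$. Consider the matrix
$$G=\begin{pmatrix}a+v&m\\m&p\end{pmatrix}=\begin{pmatrix}3-h+m&m\\m&h-m\end{pmatrix}.$$
We claim that $N$ is positive definite whenever $G\succ0$. If $a>0$, then $N(\lambda)=0$ forces in turn $\alpha=0$, $\omega=0$ and $\beta=0$, because $z\ne0$. If $a=0$, then $x$ and $z$ are linearly independent, and the conclusion is the same.

At the start of the stage we have $h=p+m\le p+\sqrt{3p}$, so $p\ge c$. Hence $\det G\ge ap\ge c$, while $\tr G=3$. For a constant $c_1>0$, we therefore have $G\succeq2c_1I$ at the start, and also at $m=0$ with the same value of $h$. As $G$ is affine in $m$, this bound holds in between if $h$ is frozen. We require $\epsilon_0\le c_1/2$. Then~\eqref{eq:boot} gives $G\succeq c_1I$ throughout the stage, and again $|\lambda|\le C$.

None of these constants depends on $\epsilon_0$. By the last equation of~\eqref{eq:rows}, $|h-h_0|\le C\eta$. For small $\eta$ this improves~\eqref{eq:boot}, which therefore never fails. For fixed $T$ the matrix $H$ is bounded, so both stages reach their ends and succeed.

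\emph{The determinant.} Let $\Delta=vp-m^2$ be the Gram determinant of $x$ and $z$. It is at most $3p_T$ after stage $1$. In stages $2$ and $3$, \eqref{eq:rows} gives
$$(\log\Delta)'=2(\alpha+T\beta)\le CT .$$
At the end of stage $3$ we have $m=0$ and $p=h\ge c$. Hence
\begin{equation}\label{eq:vsmall}
v=\frac{\Delta}{p}\le\frac{CT}{\eta}\Big(\frac{3\eta e^{C}}{2\delta_0}\Big)^T .
\end{equation}
Since $C$ does not depend on $\eta$, we may fix $\eta$ so small that the right side tends to $0$ as $T\to\infty$.

\emph{Stage 4.} The matrix $A_4$ is diagonal. At $m=0$ we thus have $m'=\omega(p+Tv)$, and the constraint $m=0$ forces $\omega=0$. The stage only rescales the rows. With $\Lambda_i=2\int\lambda_i$, the logarithms of $a$, $p$, $X_{44}$ and $v$ change respectively by
$$\Lambda_1,\qquad T(\Lambda_1+\Lambda_2),\qquad\Lambda_4/L-\eta\gamma\Lambda_2,\qquad\Lambda_1+\Lambda_4/(3\eta).$$
The quantity $v/3+X_{44}/L$ moves monotonically to $1$. As long as $v$ is below a small constant, it follows that $p=h=\gamma X_{44}\in[c,1]$ and $a=3-v-p\in[1,3]$. The first three changes are then bounded, so $|\Lambda_1|,|\Lambda_2|,|\Lambda_4|\le C$. Hence $v$ changes by a factor between $e^{-C/\eta}$ and $e^{C/\eta}$, and these bounds do not depend on $T$.

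By~\eqref{eq:vsmall}, for large $T$ the variable $v$ stays below the small constant. The trajectory stays in a compact set of positive definite matrices, so the stage succeeds. The final value of $v=3\sigma$ tends to $0$ as $T\to\infty$.
\end{proof}

The \emph{relative error} of~\cite{belabbas} is $(\tr\varphi_\infty-\min)/(\max-\min)$, where the minimum and maximum are those of the trace over the interpolants. For the data~\eqref{eq:core} it equals $1-\sigma$, by~\eqref{eq:segment}. Propositions~\ref{prop:core} and~\ref{prop:weights}(b) therefore give the following.

\begin{corollary}\label{cor:max}
Let $\mathcal C$ be a compact set of positive definite $4\times4$ matrices and let $\varepsilon>0$. There are four measurements whose unique interpolant of least nuclear norm has rank one and trace less than $\varepsilon$, and for which the flow converges from every point of $\mathcal C$ to an interpolant of trace larger than $1/\varepsilon$ and relative error larger than $1-\varepsilon$.
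\end{corollary}

\subsection{Steering the flow to a given target}

\begin{proof}[Proof of Theorem~\ref{th:any}]
We will choose $L$ small, then $\eta$ small, then $T$ large. Take an orthonormal basis with $e_1,\ldots,e_4\in\ker X^*\cap\ker Y$. Write $Y=0\oplus Y_0$ in this basis, and set $Y_1=Y_0+LI\succ0$.

Let $f$ be a unit eigenvector of $X^*$ with positive eigenvalue. We rotate the basis in the plane spanned by $e_2$ and $f$, by an angle of order $\sqrt\eta$, so that the leading $4\times4$ block of $X^*$ becomes $3\eta E_{22}$. From now on we use the rotated basis, in which $0\oplus Y_1$ is within $O(L+\sqrt\eta)$ of $Y$. Let $\hat X$ denote the trailing block of $X$ of size $n-4$, and let $Z$ be the trailing block of $X^*$. Set
$$Y(\sigma)=(1-\sigma)Y_1+\sigma Z,\qquad\hat S=\hat X-Y(\sigma).$$
The matrix $\hat S$ is affine in $X$. To the schedule~\eqref{eq:core} we add a fifth group, whose residuals are the coordinates of $\hat S$ in an orthonormal basis of the symmetric matrices. The matrix $X^*$ interpolates all five groups, with $\sigma=1$.

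The first four stages succeed by Proposition~\ref{prop:core} and leave $\hat X$ unchanged. The projection $\Pi_5$ acts only on the first four rows. In stage $5$ we therefore have
$$\dot{\hat X}=-(\hat S\hat X+\hat X\hat S),\qquad\dot X_{22}=\frac{2}{3\eta}\tr\big(\hat S(Z-Y_1)\big)\,|\Pi_5E_{22}U|^2 .$$
Suppose that $\sigma\le1/2$ up to the current time, so that $Y(\sigma)\succeq LI/2$. The matrix $W=\hat X^{-1}$ obeys
$$\dot W=2I-WY(\sigma)-Y(\sigma)W.$$
Its largest eigenvalue thus stays at most $\max\{1/\delta_0,2/L\}$, and $\hat X\succeq cI$. Then
$$\frac{d}{dt}|\hat S|^2=-4|\dot U|^2\le-4\tr(\hat S\hat X\hat S)\le-4c|\hat S|^2,$$
which gives $\int|\hat S|\le C$, with $C$ independent of $T$. Since $|\Pi_5E_{22}U|^2\le X_{22}$, the variable $\sigma$ changes by a factor between $e^{-C/\eta}$ and $e^{C/\eta}$.

For large $T$, it follows that $\sigma$ stays in a compact subset of $(0,1/2)$. The diagonal blocks of $X$ indexed by $\{1\}$, $\{2,3\}$, $\{4\}$ and $\{5,\ldots,n\}$ stay bounded and uniformly positive definite. Since $\hat S$ decays exponentially, the trajectory has finite length and stage $5$ succeeds. Its final value of $\sigma$ tends to $0$ as $T\to\infty$.

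At the outcome, $\hat X=Y(\sigma)$ is close to $Y_1$, and the leading block has trace at most $3\eta+L$. The off-diagonal block is $O(\sqrt{\eta+L})$, because $X$ is psd. We can thus place all outcomes at distance less than $\varepsilon$ from $Y$. Proposition~\ref{prop:weights}(b) gives the data.

Finally, let $\tr X^*\le\tr Y$. Then $\tr Z<\tr Y_1$. By~\eqref{eq:segment}, the trace of an interpolant is a decreasing function of $\sigma\in[0,1]$, so $X^*$ has least trace.
\end{proof}

\section{Rank one measurements and failure at every scale}

\subsection{Reduction to rank one measurements}

\begin{lemma}\label{lem:rankone}
Consider a schedule of $q$ measurements in dimension $n$, one per group, interpolated by $X^*$. Suppose that it succeeds from $\cP_n(\delta_0,\delta_1)$ with outcomes of trace larger than $R$. Set $d=q(n+2)$. Then there are a basis $a_1,\ldots,a_d$ of $\R^d$ and a psd matrix $X^\natural$ with
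$$\rank X^\natural\le\rank X^*+1,\qquad\tr X^\natural\le\tr X^*+1,\qquad y_i:=a_i^\top X^\natural a_i>0,$$
such that the flow of the data $(a_ia_i^\top,y_i)$ converges from every point of $\cP_d(\delta_0,\delta_1)$ to an interpolant of trace larger than $R$.
\end{lemma}

\begin{proof}
\emph{A decomposition.} For each $i$, there are a basis $b_{i1},\ldots,b_{in}$ of $\R^n$ and numbers $t_{ij}$ such that
\begin{equation}\label{eq:circuit}
A_i=b_ib_i^\top-\sum_jt_{ij}b_{ij}b_{ij}^\top,\qquad b_i:=\sum_jt_{ij}b_{ij}.
\end{equation}
Indeed, if $t$ is a small positive multiple of a vector in $\{0,\pm1\}^n$, then $tt^\top-\diag(t)$ has the inertia of $-\diag(t)$. For a suitable $t$ it is therefore congruent to $A_i$, which is~\eqref{eq:circuit}.

\emph{An auxiliary schedule.} Add $q$ coordinates, with basis vectors $f_1,\ldots,f_q$. The factor now consists of the $n$ old rows, still denoted by $U$, and new rows $\zeta_1,\ldots,\zeta_q$. Consider the following measurements, one per group:
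\begin{enumerate}
\item[(I)] $|\zeta_i|^2=\theta^2$ for all $i$;
\item[(II)] $2\zeta_i\cdot(b_{ij}^\top U)=0$ for all $(i,j)$, in lexicographic order;
\item[(III)] the original measurements.
\end{enumerate}
They are interpolated by $X^\natural=X^*\oplus\theta^2\mathbf 1\mathbf 1^\top$. We claim that, for small $\theta>0$, this schedule succeeds from $\cP_{n+q}(\delta_0,\delta_1)$ with outcomes of trace larger than $R$.

The stages (I) rescale each $\zeta_i$ to $\theta\xi_i$, where $\xi_i$ is a unit vector outside the row space of $U$. After rescaling the multipliers, the stages (II) take the form
$$\xi_i'=\lambda_{i0}\xi_i+\sum_j\lambda_{ij}b_{ij}^\top U,\qquad U'=\theta^2\sum_{i,j}\lambda_{ij}b_{ij}\xi_i,$$
with sums over the current and earlier measurements. By (S3), the multipliers solve the linear system that prescribes the derivatives of $|\xi_i|^2$ and $\xi_i\cdot(b_{ij}^\top U)$. This system is smooth in $\theta$. At $\theta=0$ it splits according to $i$, and its blocks are Gram matrices of $\xi_i$ and some of the rows $b_{ij}^\top U$. It is thus invertible as long as no $\xi_i$ lies in the row space of $U$.

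For $\theta=0$, stage $(i,j)$ moves only $\xi_i$. This vector follows a great circle to its normalized projection on the orthogonal complement of $b_{i1}^\top U,\ldots,b_{ij}^\top U$. Its distance to the row space of $U$ does not decrease. By continuous dependence and compactness, the stages (II) succeed for small $\theta>0$ and move $U$ by $O(\theta^2)$.

After these stages, $U\zeta_i^\top=0$ for all $i$. The gradients of the original measurements are then orthogonal to those of (I) and (II), and any motion $U'=HU$ preserves this relation. The stages (III) are therefore the original stages, with the $\zeta_i$ fixed. Regularity holds because $X$ remains positive definite, by (S1). Proposition~\ref{prop:weights}(a) proves the claim. We fix such a $\theta$ with $q\theta^2\le1$.

\emph{Rank one measurements.} Keep the matrices $f_if_i^\top$ in (I). Replace the matrices in (II) and (III) by
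$$(Mf_i+b_{ij})(Mf_i+b_{ij})^\top\qquad\mbox{and}\qquad(Mf_i+b_i)(Mf_i+b_i)^\top,$$
where $M>0$, and take all labels from $X^\natural$. By (S2) and~\eqref{eq:circuit}, this schedule has the same outcomes as the one with matrices
$$f_ib_{ij}^\top+b_{ij}f_i^\top+M^{-1}b_{ij}b_{ij}^\top\qquad\mbox{and}\qquad A_i .$$
The latter tends to the auxiliary schedule as $M\to\infty$. By Proposition~\ref{prop:weights}(a), it succeeds for large $M$, with outcomes of trace larger than $R$.

We now have $d$ rank one measurements. Pad their vectors and $X^\natural$ with zeros up to dimension $d$; the added rows do not move. Perturb the vectors slightly, so that they form a basis and have positive labels under $X^\natural$. Parts (a) and (b) of Proposition~\ref{prop:weights} finish the proof, since a weight $w$ amounts to multiplying a vector by $w^{1/4}$.
\end{proof}

\subsection{Small and large scales}

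For small scales we follow the principle of~\cite{lll}: the flow becomes nearly of rank one, and all rank one interpolants are large.

\begin{lemma}\label{lem:small}
Let $R,\kappa\ge1$. There are $\delta_0>0$ and three rank one psd measurements of $\diag(1,1,0)$, with linearly independent ranges and positive labels, such that $\tr\varphi_\infty>R$ whenever $X_0\in\cP_3(\delta,\kappa\delta)$ and $\delta\le\delta_0$.
\end{lemma}

\begin{proof}
Take $a_1=(1,1,\epsilon)^\top$, $a_2=e_1$ and $a_3=e_2$, with $\epsilon>0$ small. The labels are $2,1,1$. We run the schedule in this order from $\bar X=uu^\top$, where $u=a_1/|a_1|^2$. The rank stays equal to one, and a point is regular for the first $j$ measurements if $x_i:=a_i\cdot u\ne0$ for $i\le j$.

Stage $1$ ends with $x_1=\sqrt2$ and $x_2=x_3=\sqrt2/(2+\epsilon^2)$. Stage $2$ moves $u$ along $e_1-a_1/|a_1|^2$ until $x_2=1$. At that point $x_3=\sqrt2-1+O(\epsilon^2)>0$. Stage $3$ brings $x_3$ to $1$. It ends at $u=(1,1,(\sqrt2-2)/\epsilon)^\top$, and we fix $\epsilon$ so that $|u|^2>R$.

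By Proposition~\ref{prop:weights}(a), the schedule succeeds with outcomes of trace larger than $R$ from a compact neighborhood $\mathcal V$ of $\bar X$ in the psd cone. By part (b), there are weights $w_2,w_3\le w$, for any prescribed $w>0$, such that the flow converges from $\mathcal V$ to interpolants of trace larger than $R$. It remains to show that trajectories which start near zero enter $\mathcal V$.

Let $P$ be the projection on $a_1$, and set $f=|PU|$ and $g=|U-PU|/f$. Initially $f\le\sqrt{\kappa\delta}$ and $g\le\sqrt{2\kappa}$. While $|a_1^\top U|\le1$ and $g\le2\kappa$, the flow is
$$\dot U=(2-|a_1^\top U|^2)\,a_1a_1^\top U+BU,\qquad|B|\le Cw,$$
where $C$ depends only on $\kappa$. For small $w$, this gives $f\le\dot f\le7f$ and $\dot g\le Cw-g$. Hence $g\le\sqrt{2\kappa}\,e^{-t}+Cw<2\kappa$, and $|a_1^\top U|$ reaches $1$ at a time that tends to infinity as $\delta\to0$. At that time $X=\bar X+O(g)$. Taking $w$ and $\delta_0$ small places this point in $\mathcal V$.
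\end{proof}

\begin{lemma}\label{lem:large}
Let $R,\kappa\ge1$. There are $\delta_1>0$ and two rank one psd measurements of $\diag(1,0)$, with linearly independent ranges and positive labels, such that $\tr\varphi_\infty>R$ whenever $X_0\in\cP_2(\delta,\kappa\delta)$ and $\delta\ge\delta_1$.
\end{lemma}

\begin{proof}
Take the vectors $(1,\pm\epsilon)^\top$ with labels $1$, where $0<2\epsilon^2<1/R$. With $r=X_{11}+\epsilon^2X_{22}-1$, we have
$$S=\begin{pmatrix}2r&4\epsilon^2X_{12}\\4\epsilon^2X_{12}&2\epsilon^2r\end{pmatrix}.$$
Hence $\frac{d}{dt}\log\det X=-4(1+\epsilon^2)r$ and $\frac{d}{dt}\log X_{11}\le-4r$. The quantity $\det X/X_{11}^{1+\epsilon^2}$ is therefore nondecreasing, and it is initially at least $\delta(\kappa\delta)^{-\epsilon^2}$.

By Lemma~\ref{lem:conv}, the flow converges and $r=0$ at the limit. If $X_{11}\le1/2$ there, then $X_{22}\ge1/(2\epsilon^2)>R$. Otherwise $X_{22}\ge\det X/X_{11}\ge\delta(2\kappa\delta)^{-\epsilon^2}$, which exceeds $R$ for large $\delta$.
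\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the data and the thresholds of Lemmas~\ref{lem:small} and~\ref{lem:large}, increasing $\delta_1$ if needed so that $\delta_1\ge\delta_0$. Apply Proposition~\ref{prop:core} on $\cP_4(\delta_0,\kappa\delta_1)$, with $L=2R$ and $3\eta\le1$. For large $T$ the outcomes have trace larger than $R$, and $3\eta E_{22}$ is an interpolant. Lemma~\ref{lem:rankone} turns this schedule into $24$ rank one measurements in dimension $24$, interpolated by a matrix of rank at most two and trace at most two.

Place the three data sets on disjoint blocks of sizes $3$, $2$ and $24$. Give each remaining coordinate the measurement $X_{ii}=1$. The vectors obtained form a basis of $\R^n$. Each block has an interpolant $VV^\top$ where $V$ has two columns. Stacking these factors gives an interpolant $X^*$ of the whole data set, of rank two and trace at most $n$.

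Let $X_0\in\cP_n(\delta,\kappa\delta)$. By Lemma~\ref{lem:conv}, the flow converges to an interpolant. Each diagonal block follows its own flow. At the limit, the first block has trace larger than $R$ if $\delta\le\delta_0$, the second if $\delta\ge\delta_1$, and the third if $\delta_0\le\delta\le\delta_1$.

The family of initial states is invariant under scaling. Dividing the labels by $\tr X^*$ therefore gives the theorem with $R/n$ in place of $R$. Since $R$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusion}

The last step of the program of~\cite{belabbas} is to check that implicit regularization degrades mildly outside the class of data where it is exact. Theorem~\ref{th:main} shows that no uniform statement of this kind holds under the rank spread condition, even if the initial scale is tuned to the data. A large spectral gap does not by itself restore one. Indeed, the weights in Lemma~\ref{lem:small} are as small as we wish, and multiplying that block by a large constant only changes its speed. The ratio of the two largest eigenvalues of $\sum_iA_i$ can thus be arbitrarily large in Theorem~\ref{th:main}.

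Nor is the failure confined to a set of data of measure zero. Proposition~\ref{prop:weights}(a), applied to the weighted data as a single group, shows that the limits in Theorem~\ref{th:any} and Corollary~\ref{cor:max} move little under all small perturbations of the measurements and labels.

\paragraph{What remains open?}
Our results are worst-case statements about the flow~\eqref{eq:flow}. They say nothing about random measurements, data with tame spectrum, or the factorization $UV^\top$. The data in Theorem~\ref{th:main} are ill-conditioned, and they have to be: for psd measurements, the traces of two interpolants differ by a factor at most the condition number of $\sum_iA_i$. We have not determined how closely the flow can approach this bound. We also do not know whether a fixed positive definite ground truth always admits a bound that is uniform in the measurements, as a scalar one does.

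\end{document}
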